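# Mixture-Greedy for Pure Exploration: Does Track-and-Stop Need Forced Exploration?

Claude

*Autonomous unpublished manuscript*

## Abstract

Track-and-Stop, the reference algorithm for fixed-confidence best-arm identification, samples from the mixture of arms that is optimal for the current estimates. It also forces about $\sqrt t$ pulls of every arm, because the plug-in rule alone is considered unsafe. We determine when this forcing is needed and how much is needed. With no forcing and no confidence bonus, the plug-in rule has asymptotically optimal expected sample complexity on every instance with distinct means, in every regular one-parameter exponential family. For Gaussian combinatorial problems, we characterize exactly the instances on which its randomized form is optimal. On the remaining instances, a null set, the stopping time is still almost surely optimal but has no finite moment. For Gaussian best-arm identification with at least three arms, a nondecreasing sublinear forcing schedule $f$ is optimal on all instances if and only if $f(t)/\log t\to\infty$. The argument builds on the observation of Dibaei Nia and Farnia that an objective with interior maximizers explores by itself.

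## 1 Introduction

Sequential experiments often aim to identify the best of several options at a prescribed error probability $\delta$. The cost of this task is well understood. Every valid procedure needs at least $(1-o(1))T^\star(\mu)\log(1/\delta)$ samples in expectation, where

$$
T^\star(\mu)^{-1}=\max_{\alpha}G(\alpha,\mu).
$$

Here $\mu$ is the vector of arm means, $\alpha$ is a mixture of the arms, and $G$ is the rate at which that mixture gathers evidence [8].

This formula suggests an algorithm that goes back to Chernoff [5]: estimate $\mu$, maximize the plug-in objective, and sample from the maximizer. The difficulty is that a poor early estimate may starve an arm and never be corrected. Garivier and Kaufmann [8] warn that the naive rule can fail, and their Track-and-Stop algorithm therefore forces about $\sqrt t$ pulls of each arm. Barrier, Garivier and Kocák [2] point out that this rate has no justification beyond lying between constant and linear. To our knowledge, two questions have remained open. On which instances does the plug-in rule fail? How much forcing repairs it?

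Our starting point comes from generative model selection. Dibaei Nia and Farnia [7] study *Mixture-Greedy*, which samples from the optimizer of a plug-in diversity score. When each generator contributes a direction that the others lack, the optimizer stays inside the simplex and no exploration bonus is needed.

Chernoff's rule is Mixture-Greedy with objective $G$, and $G$ has a similar property. Changing a single arm can change the answer, and only samples of that arm can exclude such a change. Every arm therefore receives positive weight. The new difficulty is that this weight vanishes when the two leading answers are nearly tied. Our contributions are as follows.

- We prove that the plug-in rule needs no forcing on almost every instance, and we give a finite-confidence bound (Theorem 1).
- For Gaussian arms, we identify exactly the instances on which the randomized rule fails in expectation, and we prove almost-sure optimality even there (Theorems 2 and 3).
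- We determine which forcing schedules give optimality on all instances (Theorem 4), and we show that a vanishing diversity term can replace forcing (Theorem 5).

## 2 Related Work

**Plug-in designs with explicit exploration.** Chernoff [5] proved optimality for finitely many parameter values, assuming that every experiment distinguishes every pair of them. Bandits violate this assumption. Albert [1] and Nitinawarat et al. [12] relaxed Chernoff's conditions by modifying the procedure. Track-and-Stop [8] and its non-asymptotic analysis [13] use forcing, while [2, 6] replace forcing by confidence regions. We analyze the rule with neither device.

**Other sampling rules without forcing.** Top-two algorithms explore sufficiently when the means are distinct [14, 9], and the balancing rule of [4] converges almost surely to the optimal proportions. These rules do not sample from the plug-in optimal mixture. Our Lemma 4 borrows from [14, 9] the case distinction according to whether a leading arm is undersampled.

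**Success and failure of greedy rules.** Slivkins et al. [15] characterize when greedy play has sublinear regret in finite structured bandits. Wu and Zhou [16] show that unlucky initial samples can freeze an arm in fixed-budget selection, and our Theorem 2 also freezes arms. From [7] we take the route from interior maximizers, through linear sampling, to a plug-in comparison. We also use their entropy argument in Theorem 5. They do not consider identification problems.

## 3 Preliminaries

### 3.1 Pure exploration

There are $m\ge2$ arms with mean vector $\mu$, and a set of answers $\mathcal Z\subseteq\{0,1\}^m$. No coordinate is constant on $\mathcal Z$, since such an arm could be deleted. The goal is to find $z^\star(\mu)=\arg\max_{z\in\mathcal Z}\langle z,\mu\rangle$. An *instance* is a vector $\mu$ for which this maximizer is unique. We consider two settings.

- **(G)** The arms are unit-variance Gaussians and $\mathcal Z$ is arbitrary.
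- **(E)** The arms belong to a one-parameter exponential family with open natural parameter interval, and $\mathcal Z$ consists of the $m$ unit vectors. This is best-arm identification.

Let $b$ be the log-partition function, $b^*$ its convex conjugate, and $\mathcal I$ the open interval of means. Write $\theta_y$ for the natural parameter of mean $y$. The divergence is

$$
d(x,y)=b^*(x)-\theta_yx+b(\theta_y).
$$

It is almost surely finite when $x$ is an empirical mean, even at an endpoint of $\mathcal I$. In (G), $d(x,y)=(x-y)^2/2$.

We write $I_t$ for the arm pulled in round $t$ and $\mathcal F_t$ for the history. After $t$ rounds, arm $a$ has count $N_a(t)$ and empirical mean $\hat\mu_a(t)$. The mean of its first $n$ samples is $\hat\mu_{a,n}$.

### 3.2 The evidence objective

If $z^\star(\nu)$ is unique, let $\mathrm{Alt}(\nu)$ be the set of $\lambda\in\mathcal I^m$ under which some other answer is at least as good as $z^\star(\nu)$. For $n\in\mathbb R_+^m$, define

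$$
G(n,\nu)=\inf_{\lambda\in\mathrm{Alt}(\nu)}\sum_an_a\,d(\nu_a,\lambda_a),\qquad V(\nu)=\max_{\alpha\in\Sigma_m}G(\alpha,\nu),
$$

where $\Sigma_m$ is the simplex. If the best answer at $\nu$ is not unique, set $G=0$. As a function of $n$, $G$ is nondecreasing, concave and positively homogeneous, hence superadditive.

Put $T^\star(\mu)=1/V(\mu)$ and $\ell=\log(1/\delta)$. Every procedure with error at most $\delta$ on all instances has a stopping time $\tau_\delta$ with $\liminf_{\delta\to0}\mathbb E_\mu\tau_\delta/\ell\ge T^\star(\mu)$ [8, 3]. We call a procedure *optimal at $\mu$* if $\mathbb E_\mu\tau_\delta/\ell\to T^\star(\mu)$.

### 3.3 The stopping rule

We stop at

$$
\tau_\delta=\inf\{t\ge m:\ G(N(t),\hat\mu(t))>\beta(t,\delta)\}
$$

and output $z^\star(\hat\mu(\tau_\delta))$. Kaufmann and Koolen [11, Theorem 7] provide a positive threshold with $\beta(t,\delta)\le\ell+C_m(\log(2+\ell)+\log t)$ such that, for every sampling rule and every $\mu\in\mathcal I^m$,

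$$
\mathbb P_\mu\Big(\exists t\ge m:\ \sum_aN_a(t)\,d(\hat\mu_a(t),\mu_a)>\beta(t,\delta)\Big)\le\delta.\tag{1}
$$

We fix any threshold with these properties. By (1), the error probability is at most $\delta$.

## 4 Methodology: Mixture-Greedy on the evidence objective

A *schedule* is a nondecreasing function $f\ge0$ with $f(t)=o(t)$. The choice $f\equiv0$ means no forcing.

**Algorithm 1.** Pull each arm once. Then, in each round $t>m$:

1. If $\min_aN_a(t-1)<f(t-1)$, pull a least-sampled arm. Such a round is *forced*.
2. Otherwise, choose $\alpha_t\in\arg\max_{\alpha\in\Sigma_m}G(\alpha,\hat\mu(t-1))$ measurably, taking $\alpha_t$ uniform if the empirical best answer is not unique. Then use one of two samplers:
   - **randomized:** draw $I_t\sim\alpha_t$;
   - **tracking:** take $I_t\in\arg\max_a\{A_a(t)-N_a(t-1)\}$, where $A(t)=\sum_{s\le t}\alpha_s$.

In initial and forced rounds, $\alpha_t$ denotes the point mass on the pulled arm. For $f\equiv0$, the randomized sampler is Chernoff's rule, and the tracking sampler is the C-tracking rule of [8] with its forced exploration removed. Neither depends on $\delta$, so we let the sampling continue after $\tau_\delta$.

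In (G), write $\Delta_z(\nu)=\langle z^\star(\nu)-z,\nu\rangle$, and let $D_z$ be the set of arms on which $z$ and $z^\star(\nu)$ differ. Projection onto a half-space gives

$$
G(\alpha,\nu)=\min_{z\ne z^\star(\nu)}\frac{\Delta_z(\nu)^2}{2\sum_{a\in D_z}1/\alpha_a}.\tag{2}
$$

Let $\Delta(\nu)$ be the smallest of these gaps, and let $D(\nu)=D_z$ for a runner-up $z$ attaining it. Empirical ties have probability zero in (G), so we ignore them there.

**Proposition 1 (Interiority).** *In (G), suppose that $G(\alpha,\nu)\ge\rho V(\nu)>0$. Then*

$$
\alpha_a\ge\frac{\rho}{m^2}\quad\text{for }a\in D(\nu),\qquad\quad \alpha_a\ge\frac{\rho\,\Delta(\nu)^2}{m^2\|\nu\|_1^2}\quad\text{for every }a.
$$

*Proof.* Uniform weights give $V(\nu)\ge\Delta(\nu)^2/(2m^2)$. For $a\in D_z$, (2) gives $G(\alpha,\nu)\le\alpha_a\Delta_z(\nu)^2/2$. Every arm lies in some $D_z$, and $\Delta_z(\nu)\le\|\nu\|_1$. ∎

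The same argument shows that $V(\nu)\le\Delta(\nu)^2/2$.

## 5 Implicit exploration and sample complexity

### 5.1 The evidence objective induces implicit exploration

For $z\in\mathcal Z$ and $D\subseteq[m]$, the *face* $\mathcal Z[z,D]$ is the set of answers that agree with $z$ outside $D$.

**Assumption 1 (No tied face).** On every face, $\langle\cdot,\mu\rangle$ has a unique maximizer.

This holds outside a finite union of hyperplanes. For best-arm identification, it says that the means are distinct.

**Theorem 1 (Optimality without forcing).** *In (G) or (E), let $f\equiv0$ and let Assumption 1 hold. For either sampler, there is a constant $C$ independent of $\delta$ such that, for all $\delta\le e^{-2}$,*

$$
\mathbb E_\mu\tau_\delta\le T^\star(\mu)\,\ell+C\sqrt{\ell\log\ell}.
$$

The proof is in Appendix B.

### 5.2 Instances with a tied face

For the randomized sampler in (G), Assumption 1 is also necessary.

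**Theorem 2 (Converse).** *In (G), let $f\equiv0$ and use the randomized sampler. If an instance $\mu$ violates Assumption 1, there is $\delta_0>0$ such that $\mathbb E_\mu[\tau_\delta^\kappa]=\infty$ for all $\delta<\delta_0$ and all $\kappa>0$.*

This failure comes from heavy tails. No arm is ever abandoned permanently.

**Theorem 3 (Almost-sure optimality).** *In (G), for every instance, either sampler and every schedule, including $f\equiv0$,*

$$
\limsup_{\delta\to0}\ \tau_\delta/\ell\le T^\star(\mu)\qquad\text{almost surely.}
$$

Appendices C and D prove these two results.

### 5.3 The exact amount of forcing

**Theorem 4 (Forcing threshold).** *The following statements hold for either sampler.*

1. *If $f(t)/\log t\to\infty$, then Algorithm 1 is optimal at every instance of (G) and (E).*
2. *Otherwise, for every $m\ge3$, there is a Gaussian best-arm instance with $\mathbb E_\mu\tau_\delta=\infty$ for all $\delta<1/3$.*

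Thus a schedule of order $\log t\,\log\log t$ suffices, while no constant multiple of $\log t$ does. The proof is in Appendix E.

### 5.4 Adding a diversity term

Let $H$ denote Shannon entropy.

**Theorem 5 (Optimality everywhere without forced rounds).** *In (G), let $f\equiv0$, and choose $\alpha_{t+1}$ to maximize $G(\alpha,\hat\mu(t))+t^{-1/2}H(\alpha)$. With either sampler, the procedure is optimal at every instance.*

The proof is in Appendix F.

## 6 Examples

The table applies Theorems 1 and 2 to the randomized rule with Gaussian arms and no forcing.

| Problem | Answers $\mathcal Z$ | Instances where the rule is optimal |
|---|---|---|
| Best arm | unit vectors | exactly those with distinct means |
| Best $k$ arms, $1\le k<m$ | vectors with $k$ ones | exactly those with distinct means |
| Signs of all means | $\{0,1\}^m$ | all instances |

For the second row, any two arms compete on a face obtained by fixing $k-1$ other coordinates to one and the rest to zero. For the third row, a tied face requires a zero mean, and then the best answer is not unique.

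The vector $\mu=(0,0,1)$ illustrates the failure. After one very low sample of the third arm, the rule spends its effort separating the first two. Their empirical gap is of order $t^{-1/2}$, so the third arm receives weight of order $1/t$. The sum of these weights diverges, but slowly enough to give the waiting time a heavy tail.

## 7 Conclusion and Limitations

The objective that defines the optimal sample complexity also provides the exploration needed to attain it, except at ties. Covering all ties by forcing requires exactly a superlogarithmic schedule. A vanishing entropy term covers them as well.

The constant in Theorem 1 depends on the smallest nonzero gap between answers, so the bound is not uniform near a tie. Theorems 2, 3 and 5 are proved only for Gaussian arms. For the tracking sampler, we prove that Assumption 1 is sufficient and exhibit failing instances, but we do not classify every tied instance. We do not analyze the D-tracking rule of [8], and we report no experiments.

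## References

1. A. Albert. The sequential design of experiments for infinitely many states of nature. *Ann. Math. Statist.*, 1961.
2. A. Barrier, A. Garivier, T. Kocák. A non-asymptotic approach to best-arm identification for Gaussian bandits. *AISTATS*, 2022.
3. L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
4. Y. Chen, I. Ryzhov. Balancing optimal large deviations in sequential selection. *Management Science*, 2023.
5. H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
6. R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.
7. B. Dibaei Nia, F. Farnia. Mixture-Greedy for online generative model selection: Is UCB necessary in diversity-aware multi-armed bandits? arXiv:2603.21716, 2026.
8. A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
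9. M. Jourdan, R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. Top two algorithms revisited. *NeurIPS*, 2022.
10. D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
11. E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.
12. S. Nitinawarat, G. Atia, V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Trans. Automat. Control*, 2013.
13. R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.
14. C. Qin, D. Klabjan, D. Russo. Improving the expected improvement algorithm. *NeurIPS*, 2017.
15. A. Slivkins, Y. Xu, S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv preprint, 2025.
16. D. Wu, E. Zhou. Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv preprint, 2018.

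## Appendix A. Concentration and the plug-in reduction

Positive constants $c,C,C_1,\dots$ may depend on the problem and on $\mu$, but not on $t$ or $\delta$.

We first record three facts about the samplers.

- Each arm has at most $f(t)$ forced pulls by round $t$.
- Under tracking, a selected arm has positive deficit before an unforced pull, and the deficits sum to zero after each round. Hence
$$
-1\le A_a(t)-N_a(t)\le m-1.\tag{3}
$$
- For both samplers, $N_a(t)/A_a(t)\to1$ almost surely on $\{A_a(t)\to\infty\}$. This follows from (3), or from Lévy's extension of the Borel–Cantelli lemma [10, §12.15].

Let $E_t$ be the event that, for all arms $a$ and all $1\le n,s\le t$,

$$
n\,d(\hat\mu_{a,n},\mu_a)\le5\log t,\qquad |N_a(s)-A_a(s)|\le\sqrt{10t\log t},\qquad N_a(s)\ge\tfrac12A_a(s)-5\log t.
$$

**Lemma 1.** *For all large $t$, $\mathbb P(E_t^c)\le5mt^{-4}$.*

*Proof.* For fixed indices, the first inequality fails with probability at most $2t^{-5}$, by Chernoff's bound. Under tracking, the other two follow from (3). Under randomization, the second fails with probability at most $2t^{-5}$, by Azuma's inequality. The third fails with probability at most $t^{-5}$, because $\exp(A_a(s)/2-N_a(s))$ is a supermartingale. A union bound finishes the proof. ∎

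Write $e_s=\|\hat\mu(s)-\mu\|_\infty$.

**Lemma 2.** *For each instance, there are $\varepsilon_0,C>0$ with the following property. On $E_t$, if $m\le s_0\le t$ and $e_s\le\varepsilon_0$ for all $s_0\le s\le t$, then*

$$
G(N(t),\hat\mu(t))\ge tV(\mu)-C\Big(s_0+f(t)+\sqrt{t\log t}+te_t+\sum_{s=s_0}^{t-1}e_s\Big).
$$

*This also holds for the rule of Theorem 5.*

*Proof.* For $\nu$ near $\mu$, we have $\mathrm{Alt}(\nu)=\mathrm{Alt}(\mu)$. The infimum defining $G$ can be restricted to a fixed compact subset of $\mathcal I^m$. Indeed, in (G) a minimizer moves each coordinate by at most $\|\nu\|_1$, and in (E) it moves two coordinates to a point between them. On compact sets, $d$ is bounded and Lipschitz. Therefore

$$
|G(n,\nu)-G(n,\mu)|\le C\|n\|_1\|\nu-\mu\|_\infty,\qquad |G(n,\mu)-G(n',\mu)|\le C\|n-n'\|_1.\tag{4}
$$

Consider an unforced round $s+1$ with $s_0\le s<t$. Comparing $\alpha_{s+1}$ with a maximizer for $\mu$ and using (4) twice gives $G(\alpha_{s+1},\mu)\ge V(\mu)-2Ce_s$. The rule of Theorem 5 loses at most a further $s^{-1/2}\log m$, and these losses sum to $O(\sqrt t)$.

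By superadditivity, $G(A(t),\mu)\ge\sum_{s\le t}G(\alpha_s,\mu)$. Discard the first $s_0$ rounds and the forced rounds. Finally, use (4) to replace $A(t)$ by $N(t)$ and $\mu$ by $\hat\mu(t)$. ∎

**From evidence to stopping.** Suppose that a deterministic function $g(t)=o(t)$ satisfies

$$
G(N(t),\hat\mu(t))\ge tV(\mu)-g(t)\quad\text{on }E_t,\text{ for all large }t.\tag{5}
$$

Let $t_\delta$ be the least integer beyond which $tV(\mu)-g(t)>\beta(t,\delta)$. For large $t>t_\delta$, we have $\{\tau_\delta>t\}\subseteq E_t^c$. Lemma 1 then gives $\mathbb E\tau_\delta\le t_\delta+C$.

Thus (5) implies optimality. If $g(t)=O(\sqrt{t\log t})$, it implies the bound of Theorem 1.

## Appendix B. Proof of Theorem 1

Let $\gamma$ be the smallest nonzero value of $|\langle y-y',\mu\rangle|$ over $y,y'\in\mathcal Z$.

**Lemma 3.** *In (G), suppose that $|\nu_a-\mu_a|\le\varepsilon\le\gamma/(2m)$ for all $a\in D(\nu)$. If the face $\mathcal Z[z^\star(\nu),D(\nu)]$ has a unique maximizer under $\mu$, then $\Delta(\nu)\ge\gamma/2$. Otherwise, $\Delta(\nu)\le m\varepsilon$.*

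*Proof.* The face contains the two best answers under $\nu$. Passing from $\mu$ to $\nu$ changes differences of values on this face by at most $m\varepsilon$. A unique maximizer under $\mu$ therefore leads the face by at least $\gamma/2$ under $\nu$. If there are two maximizers under $\mu$, one of them differs from $z^\star(\nu)$ and trails it by at most $m\varepsilon$ under $\nu$. ∎

Put $W(\nu)=\max_ad(\nu_a,\mu_a)$.

**Lemma 4 (Weight on inaccurate arms).** *Under Assumption 1, there are $\varepsilon_0,c>0$ with the following property. Let $U\subseteq[m]$ be nonempty, and suppose that $|\nu_a-\mu_a|\le\varepsilon_0$ for all $a\notin U$. Then the mixture $\alpha$ selected at $\nu$ satisfies*

$$
\sum_{a\in U}\alpha_a\ge\frac{c}{1+W(\nu)}.
$$

*Proof.* If the best answer at $\nu$ is not unique, then $\alpha$ is uniform and the claim holds. Assume that it is unique.

*Setting (G).* Take $\varepsilon_0\le\gamma/(2m)$. If $D(\nu)$ meets $U$, Proposition 1 gives weight at least $1/m^2$. Otherwise, Lemma 3 gives $\Delta(\nu)\ge\gamma/2$. The claim then follows from Proposition 1 and $\|\nu\|_1^2\le C(1+W(\nu))$.

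*Setting (E).* Take $\varepsilon_0\le\gamma/3$ small enough that $K=\bigcup_a[\mu_a-\varepsilon_0,\mu_a+\varepsilon_0]$ lies in $\mathcal I$. For $x\ne y$, define

$$
J(x,y)=\inf_u\{d(x,u)+d(y,u)\}=b^*(x)+b^*(y)-2b^*\big(\tfrac{x+y}2\big)>0.
$$

The infimum is attained at the midpoint. By convexity, $J$ increases as $y$ moves away from $x$. Uniformly over $y\in K$ and arms $a$,

$$
J(x,y)\ge c\min\{1,d(x,y)\},\qquad d(x,y)\le C\big(1+d(x,\mu_a)\big).\tag{6}
$$

For the first inequality, both $J$ and $d$ are comparable to $(x-y)^2$ when $|x-y|$ is small, and monotonicity bounds $J$ below otherwise. For the second, $d(x,y)-d(x,\mu_a)$ is affine in $x$ with bounded coefficients. Also $|x|\le C(1+d(x,\mu_a))$, as follows by testing $b^*$ at natural parameters on either side of $\theta_{\mu_a}$.

Let $i$ be the best arm under $\nu$ and $j$ a runner-up. Since $d(x,u)$ increases as $u$ moves away from $x$,

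$$
G(\alpha,\nu)=\min_{a\ne i}\inf_u\{\alpha_id(\nu_i,u)+\alpha_ad(\nu_a,u)\}.
$$

Uniform weights give $V(\nu)\ge J(\nu_i,\nu_j)/m$. There are three cases.

- *Both $i$ and $j$ lie in $U$.* Since $V(\nu)\le\max(\alpha_i,\alpha_j)J(\nu_i,\nu_j)$, one of them has weight at least $1/m$.
- *Exactly one lies in $U$.* Call it $a$ and the other $a'$. Taking $u=\nu_{a'}\in K$ gives $V(\nu)\le\alpha_ad(\nu_a,\nu_{a'})$. Now apply (6).
- *Neither lies in $U$.* Then $\nu_i-\nu_j\ge\gamma/3$, so $V(\nu)\ge c$. For any $a\in U$, taking $u=\nu_i\in K$ gives $V(\nu)\le\alpha_ad(\nu_a,\nu_i)$. Again apply (6). ∎

**Proof of Theorem 1.** Take $\varepsilon_0$ small enough for Lemmas 2 and 4, and work on $E_t$ with $t$ large. For a sufficiently large $C_1$, every arm outside

$$
U_s=\{a:A_a(s)<C_1\log t\}
$$

has estimation error at most $\varepsilon_0$ at time $s$. Moreover, $W(\hat\mu(s))\le5\log t$.

While $U_s$ is nonempty, Lemma 4 gives it total weight at least $c/(1+5\log t)$ per round. Each arm accumulates at most $C_1\log t+1$ before leaving $U_s$ permanently. Hence $U_s$ is empty for $C_2\log^2t\le s\le t$.

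In these rounds, $e_s\le\varepsilon_0$, so $W(\hat\mu(s))\le C$. Lemma 4 with $U=\{a\}$ now gives $\alpha_{s+1,a}\ge c$ for every arm. For $s_0=\lceil C_3\log^2t\rceil\le s\le t$, the event $E_t$ therefore yields

$$
N_a(s)\ge cs,\qquad e_s\le C\sqrt{(\log t)/s}.
$$

Lemma 2 gives (5) with $g(t)=O(\sqrt{t\log t})$. ∎

## Appendix C. Proof of Theorem 2

**Lemma 5.** *In (G), let $S=D(\nu)\ne[m]$, and let $x>0$. Suppose that $\Delta_y(\nu)\ge x$ whenever $D_y\not\subseteq S$. Then every maximizer $\alpha$ satisfies*

$$
u:=\sum_{a\notin S}\alpha_a\le m^3\Delta(\nu)^2/x^2.
$$

*Proof.* Otherwise, choose $q$ with $m^3\Delta(\nu)^2/x^2<q<u$. Multiply the weights in $S$ by $(1-q)/(1-u)>1$, and spread mass $q$ uniformly outside $S$. By Proposition 1, every new weight is at least $q/m^2$.

The terms of (2) with $D_y\subseteq S$ strictly increase. Every other term is at least $x^2q/(2m^3)>\Delta(\nu)^2/2\ge V(\nu)$. This contradicts optimality. ∎

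**Proof of Theorem 2.** It suffices to treat $\kappa\in(0,1]$.

*Step 1: a minimal tie.* Among pairs $z\ne z'$ that both maximize $\langle\cdot,\mu\rangle$ on some face, choose one whose difference set $S$ is smallest. They are the only maximizers on $\mathcal Z[z,S]$, because a third would differ from $z$ on a proper subset of $S$. Since $\mu$ has a unique best answer, $S\ne[m]$.

Let $r=\min(1,\gamma/2)$, and define

$$
\mathcal H=\{|\hat\mu_{a,n}-\mu_a|\le r/m\ \text{ for all }a\in S,\ n\ge1\}.
$$

Its probability $p_0$ is positive. Indeed, finitely many initial samples can be kept arbitrarily close to their means, and the strong law controls the remaining ones. Set $\delta_0=p_0/2$ and $x=\sqrt{4m^7/(\kappa p_0)}$.

*Step 2: unlucky first samples.* With some probability $p_1>0$,

$$
(2z_a-1)\hat\mu_{a,1}\ge x+\|\mu\|_1+1\qquad\text{for all }a\notin S.
$$

Condition on such first samples. Suppose that $\nu$ has these values outside $S$ and that $\|\nu_S-\mu_S\|_1\le r$. Then $z$ and $z'$ beat all other answers on their face, and they beat every answer outside it by at least $x$. Hence $D(\nu)=S$ and $\Delta(\nu)\le\|\nu_S-\mu_S\|_1$. Proposition 1, Lemma 5 and Cauchy–Schwarz give

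$$
\alpha_a\ge m^{-2}\ \ (a\in S),\qquad u\le\frac12,\qquad u\le\frac{m^4}{x^2}\sum_{a\in S}(\nu_a-\mu_a)^2.\tag{7}
$$

*Step 3: an auxiliary process.* Let $\widetilde{\mathbb P}$ describe the process that, after these first samples, draws from $\alpha_s$ conditioned on $S$. Let $u_s$ be the mass of $\alpha_s$ outside $S$.

Whenever $\|\hat\mu_S(s)-\mu_S\|_1\le r$, each $a\in S$ is pulled next with probability at least $m^{-2}$. Each sample size of arm $a$ is followed by at most one pull. Thus

$$
\widetilde{\mathbb E}\Big[\mathbf 1_{\mathcal H}\sum_{s=m}^{t-1}(\hat\mu_a(s)-\mu_a)^2\Big]\le m^2\sum_{n\le t}\mathbb E(\hat\mu_{a,n}-\mu_a)^2\le m^2(1+\log t).
$$

By (7) and Markov's inequality,

$$
\widetilde{\mathbb P}\Big(\mathcal H,\ \sum_{s=m+1}^tu_s\le\frac\kappa2(1+\log t)\Big)\ge\frac{p_0}2.
$$

On $\mathcal H$, replacing $\hat\mu_S(s)$ by $\mu_S$ ties $z$ with $z'$. Therefore

$$
G(N(s),\hat\mu(s))\le\sum_{a\in S}N_a(s)\,d(\hat\mu_a(s),\mu_a).
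$$

With the conditioned values treated as constants, the auxiliary process is a valid sampling rule. By (1), the probability that $\mathcal H$ holds and this process ever stops is at most $\delta$.

*Step 4: returning to the original process.* On histories that pull only arms in $S$ after round $m$, the original process has density $\prod_{s=m+1}^t(1-u_s)$ with respect to $\widetilde{\mathbb P}$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$,

$$
\mathbb P_\mu(\tau_\delta>t)\ge p_1\,(p_0/2-\delta)\,(et)^{-\kappa}.
$$

For $\delta<\delta_0$, this gives $\mathbb E_\mu[\tau_\delta^\kappa]=\infty$. ∎

## Appendix D. Proof of Theorem 3

We show that sampling noise prevents the empirical gaps from being square-summable.

**Lemma 6.** *Let $a\in D\subseteq[m]$, and let $\chi_s\in\{0,1\}$ be a fixed function of $(N_i(s),\hat\mu_i(s))_{i\in D}$. For either sampler,*

$$
\mathbb E\sum_{s=m}^{t-1}\chi_s\alpha_{s+1,a}\le(m+1)\Big(1+\mathbb E\sum_{s=m}^{t-1}\chi_s\mathbf 1\{I_{s+1}\in D\}\Big).
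$$

*Proof.* Under randomization, $\alpha_{s+1,a}\le\mathbb P(I_{s+1}\in D\mid\mathcal F_s)$. Under tracking, divide the rounds into blocks, each ending at the next pull in $D$ or at round $t$. Within a block, $\chi_s$ is constant, and (3) shows that $A_a$ grows by at most $m+1$. ∎

**Lemma 7.** *In (G), every arm is pulled infinitely often almost surely. This holds for every $\mu\in\mathbb R^m$, even if its best answer is not unique.*

*Proof.* Write $\Delta_s=\Delta(\hat\mu(s))$, and let $\mathcal U$ be the set of $s\ge m$ for which round $s+1$ is unforced. The empirical means are almost surely bounded. By Proposition 1, it is enough to prove

$$
\sum_{s\in\mathcal U}\Delta_s^2=\infty\quad\text{almost surely},\tag{8}
$$

since then $A_a(t)\to\infty$ for every arm.

Fix $\varepsilon,\zeta\in(0,1)$. Let $r=\zeta/\sqrt t$, with $t$ large enough that $r\ge1/(2t)$. Constants below do not depend on $\varepsilon$ or $\zeta$.

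*Step 1: time spent near one tie.* Fix distinct answers $z,z'$ with difference set $D$. Put $Y_s=\langle z-z',\hat\mu(s)\rangle$ and

$$
\chi_s=\mathbf 1\Big\{\min_{a\in D}N_a(s)\ge\varepsilon t,\ |Y_s|\le r\Big\},\qquad Q=\sum_{s=m}^{t-1}\chi_s\mathbf 1\{I_{s+1}\in D\}.
$$

Let $\sigma$ be the first $s\ge m$ at which all counts in $D$ are at least $\varepsilon t$, capped at $t$. Let

$$
M=\sum_a\sup_{n\ge\varepsilon t}|\hat\mu_{a,n}-\mu_a|.
$$

Doob's inequality for reverse martingales gives $\mathbb EM\le2m/\sqrt{\varepsilon t}$.

Suppose that $\sigma\le s<t$ and $I_{s+1}=a\in D$. Given $\mathcal F_s$ and $I_{s+1}$, the increment $h=Y_{s+1}-Y_s$ is Gaussian. Its mean has absolute value at most $M/(\varepsilon t)$, and its standard deviation is $1/(N_a(s)+1)\ge1/t$. In particular, $|h|\ge1/(2t)$ with conditional probability at least $1/2$.

The function $\phi(y)=\sqrt{y^2+r^2}$ is convex and 1-Lipschitz, and $\phi''\ge1/(12r)$ on $[-2r,2r]$. For $|y|\le r$ and $|h|\ge1/(2t)$, it follows that

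$$
\phi(y+h)-\phi(y)-\phi'(y)h\ge\frac1{96rt^2}.
$$

The left side is nonnegative for all $y$ and $h$. Sum the conditional increments from $\sigma$ to $t$, and use $|Y_t-Y_\sigma|\le2M$. This gives

$$
2\,\mathbb EM\ge\mathbb E[\phi(Y_t)-\phi(Y_\sigma)]\ge\frac{\mathbb EQ}{192rt^2}-\frac{\mathbb EM}{\varepsilon}.
$$

Hence $\mathbb EQ\le C\zeta\varepsilon^{-3/2}t$.

*Step 2: counting small gaps.* Let $B_t$ be the number of $s\in\mathcal U$ with $s<t$ and $\Delta_s\le r$. At each such time, either some $a\in D(\hat\mu(s))$ has $N_a(s)<\varepsilon t$, or $\chi_s=1$ for the two leading answers. Every arm of $D(\hat\mu(s))$ has weight at least $m^{-2}$.

Apply Lemma 6 to $\mathbf 1\{N_a(s)<\varepsilon t\}$ for each arm, and to $\chi_s$ for each pair of answers. We obtain

$$
\mathbb EB_t\le C\big(1+\varepsilon t+\zeta\varepsilon^{-3/2}t\big).
$$

If the sum in (8) is finite, dominated convergence gives

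$$
\frac1t\#\{s\in\mathcal U:s<t,\ \Delta_s>r\}\le\sum_{s\in\mathcal U}\min\Big\{\frac1t,\frac{\Delta_s^2}{\zeta^2}\Big\}\longrightarrow0.
$$

Only $o(t)$ rounds are forced, so $B_t/t\to1$ on this event. By Fatou's lemma, its probability is at most $C(\varepsilon+\zeta\varepsilon^{-3/2})$. Letting $\zeta\to0$ and then $\varepsilon\to0$ proves (8). ∎

**Proof of Theorem 3.** Lemma 7 gives $e_s\to0$ almost surely. By Lemma 1 and Borel–Cantelli, $E_t$ holds for all large $t$. Lemma 2 then gives $\liminf_tG(N(t),\hat\mu(t))/t\ge V(\mu)$. The upper bound on $\beta$ yields the claim. ∎

## Appendix E. Proof of Theorem 4

**Part 1.** For large $k$, we have $\min_aN_a(2k)\ge f(k)$. Otherwise, each of rounds $k+1,\dots,2k$ would be forced and would pull an arm with count below $f(k)$. There are at most $mf(k)<k$ such pulls.

Take $k=\lceil\sqrt t\rceil$. On $E_t$, for $2k\le s\le t$,

$$
d(\hat\mu_a(s),\mu_a)\le\frac{5\log t}{f(k)}\longrightarrow0.
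$$

Lemma 2 with $s_0=2k$ gives (5).

**Part 2.** There is $K\ge1$ such that $f(t)\le K\log t$ along an infinite sequence of times. Set $x=(10K)^{-1/2}$ and

$$
\mu=(0,0,x/40,-1,\dots,-1),\qquad\lambda=(0,0,-x,-1,\dots,-1).
$$

We study the algorithm under $\lambda$ and then change measure. Since $\lambda$ has two best arms, it belongs to $\mathrm{Alt}(\nu)$ for every $\nu$. Thus (1) gives $\mathbb P_\lambda(\tau_\delta<\infty)\le\delta$. By Lemma 7, $\hat\mu(s)\to\lambda$ almost surely under $\mathbb P_\lambda$.

*Step 1: weights near $\lambda$.* Let $\nu\to\lambda$. The leader $i$ is then arm 1 or 2, and $\Delta(\nu)=|\nu_1-\nu_2|=:\Delta$. By (2),

$$
V(\nu)\le\frac{\Delta^2}2\cdot\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}\le\frac{\Delta^2}8.
$$

Giving a small fixed weight to each remaining arm shows that $V(\nu)\ge(1-o(1))\Delta^2/8$. Consequently, $\alpha_1,\alpha_2\to1/2$.

The term of (2) for arm 3 equals $V(\nu)$. If it were larger, moving a little weight from arm 3 to the leader would increase the minimum. Hence

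$$
\frac1{\alpha_3}=\frac{(\nu_i-\nu_3)^2}{2V(\nu)}-\frac1{\alpha_i},\qquad\text{and so}\qquad\alpha_3=(1+o(1))\frac{\Delta^2}{4x^2}.\tag{9}
$$

*Step 2: pulls of arm 3.* By Step 1, $N_1(s)/s$ and $N_2(s)/s$ tend to $1/2$ almost surely. Let $R_a(s)$ be the sum of the observations of arm $a$ by round $s$. For a random sequence $\eta_s\to0$,

$$
\tfrac12|\hat\mu_1(s)-\hat\mu_2(s)|\le\frac{|R_1(s)-R_2(s)|}s+\eta_s\frac{|R_1(s)|+|R_2(s)|}s.\tag{10}
$$

Each of $R_1$, $R_2$ and $R_1-R_2$ is a centered martingale with second moment at most $s$. The sum over $s<t$ of the squares of the last term in (10) is therefore $o(\log t)$ in probability. Markov's inequality gives

$$
\mathbb P_\lambda\Big(\sum_{s<t}\frac{(R_1(s)-R_2(s))^2}{s^2}\le\frac32\log t\Big)\ge\frac13-o(1).
$$

Combine this with (9), (10), Minkowski's inequality and $N_3(t)/A_3(t)\to1$. Forced pulls contribute at most $K\log t=0.1x^{-2}\log t$. Along the chosen sequence, with $\mathbb P_\lambda$-probability at least $1/3-\delta-o(1)$,

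$$
\tau_\delta>t,\qquad N_3(t)\le1.7\,x^{-2}\log t,\qquad(\hat\mu_3(t)-x/40)^2\le1.1\,x^2.
$$

*Step 3: change of measure.* This event belongs to $\mathcal F_t$. On it,

$$
\log\frac{d\mathbb P_\lambda}{d\mathbb P_\mu}\Big|_{\mathcal F_t}=\frac{N_3(t)}2\Big[(\hat\mu_3(t)-x/40)^2-(\hat\mu_3(t)+x)^2\Big]\le0.935\log t.
$$

Therefore

$$
\mathbb E_\mu\tau_\delta\ge t\,\mathbb P_\mu(\tau_\delta>t)\ge\big(\tfrac13-\delta-o(1)\big)\,t^{0.065}.
$$

For $\delta<1/3$, the right side tends to infinity along the sequence. ∎

## Appendix F. Proof of Theorem 5

Let $\alpha$ maximize $G(\cdot,\nu)+\eta H$, where $\eta>0$. Move a fraction $q$ of all its mass to arm $a$. By monotonicity and homogeneity, $G$ decreases by at most $qV(\nu)$. The right derivative of $H$ at $q=0$ is $\log(1/\alpha_a)-H(\alpha)$, which is infinite if $\alpha_a=0$. Optimality therefore implies

$$
\alpha_a\ge m^{-1}e^{-V(\nu)/\eta}\qquad\text{for every }a.\tag{11}
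$$

Since $0\le H\le\log m$, we also have $G(\alpha,\nu)\ge V(\nu)-\eta\log m$.

Work on $E_t$ with $t$ large, and let $U_s=\{a:A_a(s)<t^{2/3}\}$. Arms outside $U_s$ have estimation error at most $\varepsilon_t=Ct^{-1/3}\sqrt{\log t}$. Fix $m\le s<t$ with $U_s\ne\emptyset$, and put $\nu=\hat\mu(s)$ and $\eta=s^{-1/2}\ge t^{-1/2}$. We claim that $U_s$ receives weight at least $c/\log t$.

If $V(\nu)\le2\eta\log m$, then (11) gives every arm weight at least $m^{-3}$.

Otherwise, Proposition 1 applies with $\rho=1/2$. The claim is immediate if $D(\nu)$ meets $U_s$. If it does not, Lemma 3 gives either $\Delta(\nu)\ge\gamma/2$ or $\Delta(\nu)\le m\varepsilon_t$. The second alternative is impossible for large $t$, since it would imply

$$
V(\nu)\le m^2\varepsilon_t^2/2<2\eta\log m.
$$

The claim now follows from Proposition 1 and the bound $\|\nu\|_1^2\le C\log t$ on $E_t$.

Each arm accumulates weight at most $t^{2/3}+1$ before leaving $U_s$. Hence $U_s$ is empty and $e_s\le\varepsilon_t$ for $Ct^{2/3}\log t\le s\le t$. Lemma 2 gives (5), which proves optimality. ∎
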